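\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\CHpoly}{\mathsf{CH}/\mathrm{poly}}
\newcommand{\qmice}{\textsf{Q-MICE}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\ONE}{\mathrm{ONE}}
\newcommand{\NEQ}{\mathrm{NEQ}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tab}{\mathrm{table}}

\title{On Counting Winning Strategies: A Dichotomy for \#QBF over Finite Constraint Languages}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for \#QBF}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Problems, reductions and completeness}
\keywords{\#QBF, Skolem functions, quantified constraints, dichotomy, arithmetic circuits}

\begin{document}
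\maketitle

\begin{abstract}
The \#QBF problem asks for the number of winning strategies of a quantified formula, a number that can be doubly exponential. Chede, Chew, Krishan and Shukla~\cite{CCKS} recently gave the first proof systems for this problem, and suggested writing the counts as arithmetic circuits.

In this paper, we classify the problem for every fixed finite constraint language over a finite domain with at least two elements. If the language is balanced, which is the known tractability condition for unquantified counting, then a division-free arithmetic circuit for the number of winning strategies can be built in polynomial time. Otherwise, computing this number modulo any sufficiently large fixed prime is $\PSPACE$-complete under Turing reductions. Moreover, in the unbalanced case the counts have no polynomial-size arithmetic circuits at all, unless $\PSPACE\subseteq\CHpoly$. Both hardness results hold even when no universal variable occurs in the matrix, and they apply to monotone 2-CNFs.

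Consequently, if $\NP\neq\PSPACE$, the balanced languages are exactly those whose counts, written as circuits, can be certified by proofs of size polynomial in the formula. Over the Boolean domain these are the affine languages.
\end{abstract}

\section{Introduction}
Counting the winning strategies of a QBF is the polynomial-space analogue of model counting~\cite{Ladner}. Certifying the answer poses two difficulties: the count is hard to compute, and it may have exponentially many digits. Chede, Chew, Krishan and Shukla~\cite{CCKS} introduced the line-based proof system \qmice{} for \#QBF, and gave short proofs for two families built from parity constraints. For the second difficulty, they proposed arithmetic circuits in place of decimal numerals. This raises two questions that concern all \#QBF proof systems. For which kinds of constraints does the count have a small circuit? For which kinds can such a circuit be found, or at least certified?

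In this paper, we answer both questions, under complexity assumptions, for all finite constraint languages. The domain need not be Boolean, and the quantifier prefix is unrestricted. We write $\#\Phi$ for the number of winning strategies of a sentence $\Phi$, and $\CH$ for the counting hierarchy. Balance (Definition~\ref{def:balanced}) is the decidable condition that separates the polynomial-time cases of unquantified counting from the $\#\mathsf{P}$-complete ones~\cite{Bulatov,DR,CCL}.

\begin{theorem}\label{thm:main}
Fix a finite constraint language $\Gamma$ over a finite domain with at least two elements.
\begin{enumerate}
\item If $\Gamma$ is balanced, then a polynomial-time algorithm maps each $\Gamma$-sentence $\Phi$ with $n$ variables to a division-free arithmetic circuit with $O(n^3)$ gates and value $\#\Phi$. In particular, $\#\Phi\bmod m$ is computable in polynomial time, with $m$ given in binary.
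\item If $\Gamma$ is not balanced, then for every sufficiently large prime $p$, computing $\#\Phi\bmod p$ is $\PSPACE$-complete under polynomial-time reductions with a constant number of nonadaptive queries.
\item If $\Gamma$ is not balanced, then the integers $\#\Phi$ do not have arithmetic circuits of size polynomial in $|\Phi|$, unless $\PSPACE\subseteq\CHpoly$.
\end{enumerate}
Items 2 and 3 hold even for sentences in which no universal variable occurs in the matrix.
\end{theorem}

For example, a QBF whose clauses all have the form $x\lor y$, with $x$ and $y$ existential, is always true. Counting its winning strategies is nevertheless $\PSPACE$-hard. Items 2 and 3 come from a stronger statement (Theorem~\ref{thm:universal}): over any unbalanced language, a constant number of counts encode the whole truth table of a given QBF with free variables. The consequences for proof systems, including those with oracles, are in Theorem~\ref{thm:proofs}.

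The upper bound (Section~\ref{sec:upper}) keeps the count at every node of the assignment tree in factored form. The factors come from unique factorisation in finitely many Laurent polynomial rings, and this is what avoids division. The lower bound (Section~\ref{sec:lower}) faces a different obstacle. The usual interpolation arguments do not apply, because a gadget under universal quantifiers is repeated exponentially often. We instead obtain gadgets modulo $p$ from Nori's theorem on subgroups of $\mathrm{GL}_n(\Fp)$~\cite{Nori}. We then use the universal quantifiers to make these gadgets correct modulo $p^{2^k}$.

\textbf{Related work:}
Without universal quantifiers, the counting dichotomy is due to Creignou and Hermann~\cite{CH} for the Boolean domain and to Bulatov~\cite{Bulatov} for all finite domains. Dyer and Richerby~\cite{DR} gave the criterion of strong balance and proved it decidable. We use the equivalent form of Cai, Chen and Lu~\cite{CCL}. We also take from~\cite{CCL} the idea of evaluating a partial sum along a single satisfying assignment. Their algorithm divides, which we cannot afford when the numbers are only available as circuits or residues. For modular counting without quantifiers, see~\cite{KB}.

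For quantified constraints, the decision problem is less regular than Theorem~\ref{thm:main}. Besides the familiar cases, it has $\mathsf{DP}$-complete and $\Theta_2^{\mathsf P}$-complete ones~\cite{ZM}. Bauland et al.~\cite{BBCRSV} classified a different counting problem for Boolean quantified constraints, in which one counts assignments to free variables. Winning strategies are counted by the tools of~\cite{PMS,CLPS,SJM}. Fung et al.~\cite{FCJST} proved that counting them for dependency QBFs is $\#\mathsf{EXP}$-complete already with two existential variables. We know of no earlier classification of strategy counting by constraint language, even for the Boolean domain.

\section{Preliminaries}\label{sec:prelim}
Throughout, $D$ is a fixed set of size $d\geq2$, and the \textbf{constraint language} $\Gamma$ is a fixed finite set of relations on $D$. Implicit constants may depend on $\Gamma$. An \emph{atom} is a relation of $\Gamma$ applied to a tuple of variables. An atom \emph{with constants} may also have elements of $D$ as arguments. We identify relations and conditions with their $0/1$ indicators.

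A \textbf{$\Gamma$-sentence} has the form $\Phi=Q_1x_1\ldots Q_nx_n\,.\,\phi$, where $Q_i\in\{\exists,\forall\}$ and the matrix $\phi$ is a conjunction of atoms without constants. A \emph{strategy} gives each existential variable a Skolem function, which is a $D$-valued function of all universal variables to its left. It is \emph{winning} if it satisfies $\phi$ under every assignment to the universal variables. The number $\#\Phi$ of winning strategies can be computed bottom-up in the assignment tree, as in~\cite{CCKS}. Put $Z_n=\phi$, and for $x\in D^{i-1}$ put
\begin{equation}\label{eq:tree}
Z_{i-1}(x)=\sum_{a\in D}Z_i(x,a)\quad\text{if }Q_i=\exists,\qquad
Z_{i-1}(x)=\prod_{a\in D}Z_i(x,a)\quad\text{if }Q_i=\forall.
\end{equation}
Then $\#\Phi=Z_0$. This recursion computes $\#\Phi\bmod m$ in polynomial space.

\begin{example}\label{ex:or}
Let $D=\{0,1\}$ and $\Phi=\exists x\,\forall u\,\exists y\,\forall v\,\exists z\,.\,(x\lor y)\land(y\lor z)$. The variables $u$ and $v$ do not occur in the matrix, so each of them squares the count below it. Hence $\#\Phi=(2^2)^2+(1^2+2^2)^2=41$.
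\end{example}

An \textbf{arithmetic circuit} $C$ computes an integer $\val(C)$ from the constant $1$ with binary gates $+,-,\times$. Its value modulo $m$ is computable in time polynomial in $|C|$ and $\log m$.

A function $F:D^r\to\NN$ is \textbf{definable} if $F(x)=\sum_z\phi(x,z)$, where $\phi$ is a possibly empty conjunction of atoms with constants, and $z$ is a possibly empty tuple of variables. If $\phi$ can be chosen without constants, $F$ is \emph{constant-free}. Definable functions are closed under products, under summing out a variable, and under substituting variables or constants for arguments. In particular, every $Z_i$ in~\eqref{eq:tree} is definable. A \emph{definable relation} is the support of a definable function. Such relations are closed under conjunction and projection.

\begin{definition}[Balance~\cite{CCL}]\label{def:balanced}
The language $\Gamma$ is \emph{balanced} if, for every constant-free definable function $F$ and every split of its arguments into two nonempty tuples, any two rows $F(x,\cdot)$ and $F(x',\cdot)$ are proportional or have disjoint supports.
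\end{definition}

If $\Gamma$ is balanced, the same property holds for all definable functions. Indeed, replacing the constants by new row variables only adds rows to the matrix.

\begin{example}\label{ex:balance}
The language $\{x\lor y\}$ of Example~\ref{ex:or} is not balanced, as the rows $(0,1)$ and $(1,1)$ show. The equivalence relation $\theta$ on $\{0,1,2\}$ with classes $\{0\}$ and $\{1,2\}$ forms a balanced language. The sentence $\exists x\,\forall u_1\ldots u_k\,\exists y\,.\,\theta(x,y)$ has $1+2^{3^k+1}$ winning strategies.
\end{example}

A \emph{Mal'tsev polymorphism} of $\Gamma$ is an operation $f:D^3\to D$ that preserves its relations and satisfies $f(a,b,b)=f(b,b,a)=a$. A balanced language is strongly balanced~\cite[Section~9]{CCL}, hence strongly rectangular, and so it has a Mal'tsev polymorphism~\cite[Lemma~5]{DR}. This operation also preserves every singleton $\{a\}$. The truth of sentences over a finite language with a Mal'tsev polymorphism is decidable in polynomial time~\cite{BBCJK}. Together, these results give the following.

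\begin{proposition}[\cite{CCL,DR,BBCJK}]\label{prop:decide}
If $\Gamma$ is balanced, then the truth of $\Gamma$-sentences is decidable in polynomial time, even when constants are allowed in the matrix.
\end{proposition}

On $D=\{0,1\}$, the balanced languages are exactly the affine ones, whose relations are solution sets of linear systems over $\mathbb{F}_2$. For an affine language, every definable function is a multiple of the indicator of an affine space, so its rows are equal or have disjoint supports. Conversely, by Post's lattice every Boolean Mal'tsev operation generates $x\oplus y\oplus z$, which preserves only affine relations.

\section{Upper Bounds for Balanced Languages}\label{sec:upper}
In this section $\Gamma$ is balanced. We will write each $Z_i(x)$ as a monomial in $O(n)$ integers that have small circuits. Only the exponents will depend on $x$. We first describe the functions that may occur as exponents.

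\subsection{Admissible functions}
Let $R$ be a nonempty definable relation, and let $\mathcal{F}_R$ be the set of definable functions with support exactly $R$. The multiplicative identities common to these functions form the lattice
\[
L(R)=\Big\{c\in\ZZ^R~\Big|~\prod_{x\in R}F(x)^{c(x)}=1\text{ for all }F\in\mathcal{F}_R\Big\}.
\]
These identities also hold for any definable $F$ whose support contains $R$. To see this, take $F_0\in\mathcal{F}_R$ and note that $FF_0\in\mathcal{F}_R$.

\begin{definition}[Admissible function]
A function $e:R\to\mathbb{R}$ is \emph{admissible} if $\sum_{x\in R}c(x)e(x)=0$ for all $c\in L(R)$. A vector-valued function is admissible if all its coordinates are.
\end{definition}

The admissible functions form a linear subspace of $\mathbb{R}^R$. It contains $\log F$ for every definable $F$ that is positive on $R$. The group $\ZZ^R/L(R)$ is torsion-free, since the values $F(x)$ are positive. Its group ring over $\ZZ$, denoted $\mathcal{A}(R)$, is therefore a Laurent polynomial ring. So $\mathcal{A}(R)$ has unique factorisation, and its units are the monomials and their negatives. We write $t_x\in\mathcal{A}(R)$ for the monomial given by $x\in R$. For admissible $e$, the substitution $t_x\mapsto\exp e(x)$ is a well-defined ring homomorphism on $\mathcal{A}(R)$.

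\begin{lemma}\label{lem:identity}
Suppose an integer polynomial in the $t_x$, $x\in R$, vanishes under $t_x\mapsto F(x)$ for every $F\in\mathcal{F}_R$. Then it is zero in $\mathcal{A}(R)$.
\end{lemma}
\begin{proof}
Each exponent vector $c$ defines a character $F\mapsto\prod_xF(x)^{c(x)}$ of the multiplicative semigroup $\mathcal{F}_R$. Two vectors define the same character exactly when they agree modulo $L(R)$. Distinct characters are linearly independent by Dedekind's lemma. Hence the coefficients of the polynomial sum to zero on every coset of $L(R)$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $e:R\to\mathbb{R}$ be admissible.
\begin{description}
\item[(a)] Let $R'$ be a nonempty definable relation, and let $\pi:R'\to R$ be a map each of whose coordinates is a coordinate projection or a constant. Then $e\circ\pi$ is admissible on $R'$.
\item[(b)] If $(x,y),(x,y'),(x',y),(x',y')\in R$, then $e(x,y)-e(x,y')=e(x',y)-e(x',y')$.
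\item[(c)] Let $R'=\{x\mid\exists z\,(x,z)\in R\}$. The functions $\log\sum_z\exp e(x,z)$ and $\min_ze(x,z)$ are admissible on $R'$, where $z$ ranges over the tuples with $(x,z)\in R$.
\end{description}
\end{lemma}
\begin{proof}
(a) For $F\in\mathcal{F}_R$, the function $F\circ\pi$ is definable and positive on $R'$. So for $c\in L(R')$, the vector $x\mapsto\sum_{\pi(x')=x}c(x')$ lies in $L(R)$, and it is orthogonal to $e$.

(b) By balance, $F(x,y)F(x',y')=F(x,y')F(x',y)$ for all $F\in\mathcal{F}_R$. This identity is an element of $L(R)$.

(c) Let $c\in L(R')$, and write $c=c^+-c^-$ with nonnegative integer vectors $c^+,c^-$. For $F\in\mathcal{F}_R$ we have $\sum_zF(\cdot,z)\in\mathcal{F}_{R'}$. By Lemma~\ref{lem:identity},
\[
\prod_{x\in R'}\Big(\sum_zt_{(x,z)}\Big)^{c^+(x)}=\prod_{x\in R'}\Big(\sum_zt_{(x,z)}\Big)^{c^-(x)}\qquad\text{in }\mathcal{A}(R).
\]
Substituting $\exp e$ and taking logarithms proves the first claim. Applying that claim to $-\lambda e$ shows that $-\lambda^{-1}\log\sum_z\exp(-\lambda e(x,z))$ is admissible for every $\lambda>0$. This function tends to $\min_ze(x,z)$ as $\lambda\to\infty$, and linear subspaces of $\mathbb{R}^{R'}$ are closed.
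\end{proof}

\subsection{Factoring the sum over a class}
Let $\theta$ be a definable equivalence relation on a nonempty set $S\subseteq D$. Then $S$ is definable as well. Write $[a]$ for the class of $a$. For each class $B$, put $\sigma_B=\sum_{a\in B}t_a\in\mathcal{A}(S)$. This element is nonzero, since its coefficients sum to $|B|$. Factor it as
\begin{equation}\label{eq:factor}
\sigma_B=u_B\prod_{j=1}^{s}q_j^{\,m_j(B)},
\end{equation}
where $u_B$ is a unit and $q_1,\ldots,q_s$ are the pairwise non-associate irreducible elements that divide at least one of the $\sigma_B$. The $q_j$ may include prime numbers. Each $q_j$ has a nonzero coefficient sum, and we choose its sign to make this sum positive. Then every $u_B$ is a monomial. Put $m(B)=(m_1(B),\ldots,m_s(B))$.

There are only finitely many choices of $\theta$. The factorisations~\eqref{eq:factor} thus form a finite table that depends only on $\Gamma$, and we build this table into the algorithm.

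\begin{lemma}\label{lem:mult}
The function $a\mapsto m([a])$ is admissible on $S$.
\end{lemma}
\begin{proof}
Let $F\in\mathcal{F}_S$. The function $(a,b)\mapsto\log F(b)$ is admissible on $\theta$. By Lemma~\ref{lem:closure}(c), $a\mapsto\log\sum_{b\in[a]}F(b)$ is admissible on $S$. For $c=c^+-c^-\in L(S)$, Lemma~\ref{lem:identity} now gives $\prod_a\sigma_{[a]}^{c^+(a)}=\prod_a\sigma_{[a]}^{c^-(a)}$ in $\mathcal{A}(S)$. Comparing the multiplicities of $q_j$ on the two sides yields $\sum_ac(a)m_j([a])=0$.
\end{proof}

For tuples $Y=(Y_1,\ldots,Y_k)$ and $v\in\ZZ^k$, we write $Y^v=\prod_lY_l^{v_l}$.

\begin{lemma}\label{lem:local}
Let $h:S\to\NN^k$ be admissible, and suppose that the coordinatewise minimum of $h$ on each class is zero. Then there are polynomials $f_1,\ldots,f_s\in\ZZ[Y_1,\ldots,Y_k]$ such that
\[
\sum_{a\in B}Y^{h(a)}=\prod_{j=1}^sf_j^{\,m_j(B)}\qquad\text{for every class }B.
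\]
Each $f_j$ has $O(1)$ terms, coefficients of absolute value $O(1)$, and exponents $O(\|h\|_\infty)$. The $f_j$ are computable in polynomial time from $h$, given in binary.
\end{lemma}
\begin{proof}
Since $h$ is admissible, $t_a\mapsto Y^{h(a)}$ defines a ring homomorphism $\eta:\mathcal{A}(S)\to\ZZ[Y_1^{\pm1},\ldots,Y_k^{\pm1}]$. For a nonzero Laurent polynomial $f$, let $f^*$ be the unique polynomial of the form $Y^vf$ that is divisible by no $Y_l$. We have $(fg)^*=f^*g^*$, because every $Y_l$ is prime in $\ZZ[Y]$. The hypothesis on minima gives $\eta(\sigma_B)^*=\eta(\sigma_B)$. Each $\eta(q_j)$ is nonzero, as it divides some $\eta(\sigma_B)$. Put $f_j=\eta(q_j)^*$, and apply first $\eta$ and then $*$ to~\eqref{eq:factor}. The bounds hold because the $q_j$ come from a fixed finite table.
\end{proof}

\subsection{Constructing the circuit}
\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
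Let $R_i$ be the support of $Z_i$, which is a definable relation. A tuple lies in $R_i$ exactly when substituting it for $x_1,\ldots,x_i$ leaves a true sentence. By Proposition~\ref{prop:decide}, we can test this in polynomial time. By quantifying unassigned coordinates existentially, we can also test whether a partial assignment extends to a tuple of $R_i$. Hence we can find such a tuple, one coordinate at a time. If $\Phi$ is false, we output $1-1$. Assume now that it is true, so that every $R_i$ is nonempty.

\smallskip\noindent\textit{The invariant.}
For $i=n,\ldots,0$, we define a list of integers $A=(A_1,\ldots,A_{k_i})$ and an admissible function $e_i:R_i\to\NN^{k_i}$ such that
\[
Z_i(x)=A^{e_i(x)}\qquad\text{for all }x\in R_i.
\]
For $i=n$ the empty list suffices. Suppose the invariant holds for some $i\geq1$.

For $x$ in the projection of $R_i$ to its first $i-1$ coordinates, let $B(x)=\{a\mid(x,a)\in R_i\}$. By balance, any two of these sets are equal or disjoint. They are therefore the classes of the definable equivalence relation
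\[
\theta_i=\{(a,b)\mid\exists x\,\big((x,a)\in R_i\land(x,b)\in R_i\big)\}
\]
on the projection $S_i$ of $R_i$ to its last coordinate. Let $g(x)=\min_{a\in B(x)}e_i(x,a)$, taken coordinatewise. By Lemma~\ref{lem:closure}(b), the difference $e_i(x,a)-g(x)$ depends only on $a$. Call it $h_i(a)$. By Lemma~\ref{lem:closure}(c) and (a), $g$ is admissible and this difference is admissible on $R_i$. Minimising over $x$ shows that $h_i$ is admissible on $S_i$. Its minimum on every class is zero.

If $Q_i=\forall$, we keep the list $A$ and put $e_{i-1}(x)=\sum_{b\in D}e_i(x,b)$ for $x\in R_{i-1}$. This function is admissible by Lemma~\ref{lem:closure}(a), and the invariant follows from~\eqref{eq:tree}. For any $a\in D$,
\begin{equation}\label{eq:forall}
e_{i-1}(x)=d\,\big(e_i(x,a)-h_i(a)\big)+\sum_{b\in D}h_i(b).
\end{equation}

If $Q_i=\exists$, we apply Lemma~\ref{lem:local} to $\theta_i$ and $h_i$. For $x\in R_{i-1}$ it gives
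\[
Z_{i-1}(x)=A^{g(x)}\sum_{a\in B(x)}A^{h_i(a)}=A^{g(x)}\prod_{j=1}^sf_j(A)^{m_j(B(x))}.
\]
We append the integers $f_1(A),\ldots,f_s(A)$ to the list, and put $e_{i-1}(x)=(g(x),m(B(x)))$. By Lemmas~\ref{lem:mult} and~\ref{lem:closure}(a), the function $(x,a)\mapsto m([a])$ is admissible on $R_i$. Minimising over $a$ shows that $x\mapsto m(B(x))$ is admissible on $R_{i-1}$, so the invariant holds again. For any $a\in B(x)$,
\begin{equation}\label{eq:exists}
e_{i-1}(x)=\big(e_i(x,a)-h_i(a),~m([a])\big).
\end{equation}

\smallskip\noindent\textit{Running time.}
Each level adds $O(1)$ integers to the list. Also $\|e_{i-1}\|_\infty\leq\max(d\|e_i\|_\infty,O(1))$. Thus every exponent vector has $O(n)$ coordinates of $O(n)$ bits each.

The algorithm stores $\theta_i$, $h_i$ and the polynomials $f_j$ of each level. Suppose these are known for the levels $i+1,\ldots,n$. Then $e_i$ can be evaluated in polynomial time at any given tuple of $R_i$, as follows. Extend the tuple one coordinate at a time, staying inside $R_{i+1},\ldots,R_n$. Then apply~\eqref{eq:forall} and~\eqref{eq:exists} backwards along this single branch.

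To process level $i$, we look for one tuple $(x,a)\in R_i$ for each $a\in D$. If there is one, we compute $B(x)$ by membership tests and evaluate $e_i(x,b)$ for all $b\in B(x)$. These at most $d^2$ evaluations determine $\theta_i$ and $h_i$. So all levels are processed in polynomial time.

\smallskip\noindent\textit{Circuit size.}
Each of the $O(n)$ integers in the final list is a polynomial with $O(1)$ terms in the earlier ones, and $\#\Phi=A^{e_0}$. By repeated squaring, each monomial needs $O(n^2)$ gates. The total is $O(n^3)$.
\end{proof}

\section{Lower Bounds for Unbalanced Languages}\label{sec:lower}
In this section $\Gamma$ is not balanced. We first set up a convenient notation for sentences. We then express the exactly-one-of-three relation modulo $p$, lift it to the modulus $p^{2^k}$, and use it to encode truth tables.

\subsection{Expressions}
Call a sentence \emph{plain} if no universal variable occurs in its matrix. As in Example~\ref{ex:or}, such a variable raises the count to the power $d$.

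\begin{definition}[$\Gamma$-expression]
A \emph{$\Gamma$-expression} is built from $1$ and from atoms with constants, using products $G\cdot G'$, sums $\sum_{v\in D}G$ and powers $G^d$. Its size is its length as a formula, in which $G^d$ contains one copy of $G$. It is \emph{closed} if it has no free variables.
\end{definition}

The functions computed by expressions are exactly the definable ones. If $G$ is a fixed expression and $j=\sum_ij_id^i$ in base $d$, then $G^j=\prod_i(G^{d^i})^{j_i}$. Hence $G^j$ has an expression of size polynomial in the number of bits of $j$.

The next lemma turns expressions into sentences. Its second half is a version of the standard removal of constants in counting problems~\cite{BD}.

\begin{lemma}\label{lem:sentences}
There are rational numbers $\beta_1,\ldots,\beta_\nu$, depending only on $\Gamma$, with the following property. Given a closed $\Gamma$-expression $G$, one can compute in polynomial time plain $\Gamma$-sentences $\Phi_1,\ldots,\Phi_\nu$ such that $G=\sum_j\beta_j\cdot\#\Phi_j$.
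\end{lemma}
\begin{proof}
First suppose that $G$ has no constants, and make its bound variables distinct. Let $V_i$ be the set of variables whose summation sign is enclosed by exactly $i$ powers. For any $h$ at least the nesting depth of powers, consider
\[
\exists V_0\,\forall u_1\,\exists V_1\ldots\forall u_h\,\exists V_h\,.\,\phi,
\]
where the $u_i$ are new and $\phi$ is the conjunction of all atoms of $G$. We claim that its number of winning strategies is $G$. We use induction on $G$, for all $h$ and all values of the free variables. For $1$ and for atoms the claim is clear. A sum adds an outermost existential variable, and a power adds an outermost unused universal variable, so both cases follow from~\eqref{eq:tree}. For a product, use the same $h$ for both factors. Their existential variables are disjoint, so a winning strategy for the product is precisely a pair of winning strategies for the factors.

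In general, replace each constant $c\in D$ by a new free variable $v_c$. This gives a constant-free definable function $G'(v)$ on $D^D$ with $G=G'(\mathrm{id})$. Let $I\subseteq D^D$ consist of the points at which every constant-free definable function on $D^D$ has the same value as at $\mathrm{id}$. For each $v\notin I$, choose such a function $M_v$ with $M_v(v)\neq M_v(\mathrm{id})$. The function
\[
\frac{1}{|I|}\prod_{v\notin I}\frac{M_v-M_v(v)}{M_v(\mathrm{id})-M_v(v)}
\]
equals $1/|I|$ on $I$ and $0$ elsewhere. Expanding the product writes it as $\sum_j\beta_jN_j$, where the $N_j$ are constant-free definable functions that do not depend on $G$. Since $G'$ is constant on $I$, we get $G=\sum_j\beta_j\sum_vN_j(v)G'(v)$. Now apply the first paragraph to each inner sum.
\end{proof}

\subsection{A Boolean gadget modulo \texorpdfstring{$p$}{p}}\label{sec:gadget}
We begin by passing to a Gram matrix and merging proportional rows, in the manner of Bulatov and Grohe~\cite{BG}. As $\Gamma$ is not balanced, some definable $F(x,y)$ has two non-proportional rows that are both positive in some column $y_0$. Let $x$ range over $D^r$, and put
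\[
s(x)=F(x,y_0),\qquad U=\{x\mid s(x)>0\},\qquad\bar x=F(x,\cdot)/s(x)\quad(x\in U).
\]
The set $X=\{\bar x\mid x\in U\}$ consists of at least two rational vectors. They are nonnegative and have entry $1$ at $y_0$. Hence they are pairwise non-proportional and have positive inner products. For $a,b\in X$ put
\[
K(a,b)=\left(\frac{\langle a,b\rangle^2}{\langle a,a\rangle\langle b,b\rangle}\right)^{\ell}.
\]
Then $K$ is symmetric, $K(a,a)=1$, and $0<K(a,b)<1$ for $a\neq b$ by the Cauchy--Schwarz inequality. We fix the positive integer $\ell$ so large that $K$ is strictly diagonally dominant, and thus invertible. Finally, for $a\in X$ and $\delta\in\NN$ put
\[
w_\delta(a)=\sum_{x\in U:\ \bar x=a}s(x)^\delta.
\]

All these objects depend only on $\Gamma$. From now on, $p$ is a sufficiently large prime. In particular, $p$ is odd and does not divide the denominators of the $\beta_j$. It also divides no numerator or denominator of the following nonzero rational numbers:
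\begin{description}
\item[(P-1)] $2^d-2$, $\det K$, and all $s(x)$, $w_0(a)$ and $\langle a,b\rangle$, for $x\in U$ and $a,b\in X$;
\item[(P-2)] $1-K(a,b)K(b,c)$ and $1-K(a,b)^{2j}$, for $a,b,c\in X$ with $a\neq b$ and for $1\leq j\leq7$.
\end{description}
Lemma~\ref{lem:two} will exclude finitely many further primes. Let $\ZZ_{(p)}$ be the ring of rational numbers whose denominators are prime to $p$.

\begin{definition}[Representation]
A definable function $G$ on $(D^r)^m$ \emph{represents} a function $g:X^m\to\ZZ_{(p)}$ with \emph{degrees} $\delta_1,\ldots,\delta_m$ if the $\delta_i$ are positive multiples of $p-1$, $G$ vanishes outside $U^m$, and
\[
G(x_1,\ldots,x_m)=g(\bar x_1,\ldots,\bar x_m)\prod_{i=1}^ms(x_i)^{\delta_i}\qquad\text{on }U^m.
\]
\end{definition}

For example, $s(x)^\delta$ represents the unary function $1$ whenever $\delta$ is a positive multiple of $p-1$. The function $s(x)^{p-2}s(x')^{p-2}\sum_yF(x,y)F(x',y)$ represents $\langle a,b\rangle$. The following rules are immediate from the definition.
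\begin{description}
\item[(R-1)] Products represent products, and variables may be permuted or identified. The degrees of shared or identified variables add up.
\item[(R-2)] Fixing $x_1$ to a tuple $x\in U$ gives a representation of $s(x)^{\delta_1}g(\bar x,\cdot)$.
\item[(R-3)] Summing over $x_1\in D^r$ gives a representation of $\sum_{a\in X}w_{\delta_1}(a)g(a,\cdot)$.
\end{description}
Let $\mathcal{R}$ be the set of all functions $X^m\to\Fp$ obtained by reducing a represented function modulo $p$ and multiplying it by a nonzero scalar.

\begin{lemma}\label{lem:clone}
The set $\mathcal{R}$ contains $K\bmod p$. It is closed under products, under substituting variables or elements of $X$ for arguments, and under summing a variable over $X$.
\end{lemma}
\begin{proof}
Products and substitutions are covered by (R-1) and (R-2). Since $\langle a,a\rangle^{-1}=\langle a,a\rangle^{p-2}$ in $\Fp$, we have $K\in\mathcal{R}$. If $p-1$ divides $\delta$, then $w_\delta\equiv w_0\pmod p$. So by (R-3), $\mathcal{R}$ is closed under sums weighted by $w_0$.

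It remains to cancel this weight. Let $W$ be the diagonal matrix with entries $w_0(a)$. Weighted sums give $(KW)^jK\in\mathcal{R}$ for every $j\geq0$. If $j+1$ is the order of $KW$ in the finite group $\mathrm{GL}_X(\Fp)$, this matrix is $W^{-1}$. Identifying its two arguments gives $1/w_0\in\mathcal{R}$.
\end{proof}

Next we cut $X$ down to two elements. We need two facts about finite matrix groups. For $p>n$, the logarithm of a unipotent $n\times n$ matrix over $\Fp$ and the exponential of a nilpotent one are given by the usual series, which terminate.

\begin{proposition}[Jordan; Nori~\cite{Nori}]\label{prop:nori}
For every $n$ there is an integer $J$ such that the following hold for all sufficiently large primes $p$ and all subgroups $H\leq\mathrm{GL}_n(\Fp)$.
\begin{description}
\item[(a)] If $p$ does not divide $|H|$, then $H$ has an abelian normal subgroup of index at most $J$.
\item[(b)] Let $\mathfrak{h}$ be the $\Fp$-span of $\{\log x\mid x\in H,\ x^p=1\}$. Then $\exp Y\in H$ for every nilpotent $Y\in\mathfrak{h}$.
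\end{description}
\end{proposition}

Part (a) is Jordan's theorem for groups of order prime to the characteristic. Part (b) is contained in Theorems A and B of~\cite{Nori}; see also the summary in~\cite{SGV}. Namely, let $\widetilde H$ be the algebraic group generated by the one-parameter groups $\exp(t\log x)$, for $x$ as in (b). By Theorem A, it contains the exponentials of the nilpotent elements of its Lie algebra. By Theorem B, the elements of order $p$ in $\widetilde H(\Fp)$ belong to $H$.

We view unary functions on $X$ as column vectors, and write $\mathbf{e}_a$ for the indicator of $a$.

\begin{lemma}\label{lem:two}
For every sufficiently large prime $p$, there are distinct $a,b\in X$ such that $\mathbf{e}_a+t\,\mathbf{e}_b\in\mathcal{R}$ for all $t\in\Fp$.
\end{lemma}
\begin{proof}
For $c\in X$, let $\Delta_c$ be the diagonal matrix with diagonal $K(c,\cdot)$. Let $H\leq\mathrm{GL}_X(\Fp)$ be generated by $K$ and all $\Delta_c$. By Lemma~\ref{lem:clone}, the unary functions in $\mathcal{R}$ are closed under multiplication by these generators. As $H$ is finite, they are closed under all of $H$. They include $K\mathbf{e}_a=K(\cdot,a)$. Hence $\mathcal{R}$ contains the whole orbit $H\mathbf{e}_a$, for every $a\in X$.

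We claim that $p$ divides $|H|$. Otherwise, by Proposition~\ref{prop:nori}(a), the matrices $K^{J!}$ and $\Delta_c^{J!}$ commute modulo $p$. Over $\mathbb{Q}$, the first matrix has only positive entries, and the second is diagonal but not scalar. So they do not commute over $\mathbb{Q}$. Since $J$ does not depend on $p$, they commute modulo only finitely many primes. This proves the claim.

Thus $H$ has an element of order $p$. Its logarithm $Y\in\mathfrak{h}$ is nonzero and nilpotent, so $Y_{ba}\neq0$ for some $a\neq b$. The space $\mathfrak{h}$ is invariant under conjugation by the $\Delta_c$. These conjugations commute and act diagonally on the matrix units: $\Delta_c$ multiplies the entry $(b',a')$ by $K(c,b')/K(c,a')$. Therefore $\mathfrak{h}$ contains the component of $Y$ in each joint eigenspace. Write $\chi_{a'}$ for the column $K(\cdot,a')$ modulo $p$. The component $E\in\mathfrak{h}$ that includes the entry $(b,a)$ satisfies $E_{ba}\neq0$ and
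\[
E_{b'a'}\neq0\quad\Longrightarrow\quad\chi_{b'}/\chi_{a'}=\chi_b/\chi_a,
\]
where division is entrywise.

By (P-2), no off-diagonal entry of $K$ is $1$ modulo $p$, so the columns $\chi_{a'}$ are pairwise distinct. It follows that $E$ has zero diagonal and at most one nonzero entry in each column. Suppose that $E_{c'b'}E_{b'a'}\neq0$. Then $a'\neq b'$ and $\chi_{a'}\chi_{c'}=\chi_{b'}^2$. At the coordinate $b'$ this says $K(a',b')K(b',c')=1$, contrary to (P-2). So $E^2=0$.

By Proposition~\ref{prop:nori}(b), $1+tE=\exp(tE)$ lies in $H$ for every $t\in\Fp$. It maps $\mathbf{e}_a$ to $\mathbf{e}_a+tE_{ba}\mathbf{e}_b$, and the lemma follows.
\end{proof}

We rename these two elements $a,b\in X$ as $0,1$. Functions on $\{0,1\}^m$ are extended by zero to $X^m$. Let $\ONE=\{(1,0,0),(0,1,0),(0,0,1)\}$.

\begin{lemma}\label{lem:one}
Some definable function $G_1$ represents, with three equal degrees, a function $g_1:X^3\to\ZZ_{(p)}$ with the following properties. On $\ONE$ it is constant, with a value $c_1$ not divisible by $p$. Outside $\ONE$ all its values are divisible by $p$.
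\end{lemma}
\begin{proof}
Let $\lambda=K(0,1)$ and $\mu=\lambda^{-2}$ in $\Fp$. For $a,z\in\{0,1\}$ we have $K(a,z)=\lambda^{a+z}\mu^{az}$. Multiply this by the unary function $\mathbf{e}_0+\lambda^{-1}\mathbf{e}_1$ in each argument. This shows that the function $\mu^{az}$ on $\{0,1\}^2$ lies in $\mathcal{R}$. By Lemmas~\ref{lem:clone} and~\ref{lem:two}, for $0\leq j\leq7$ the set $\mathcal{R}$ contains the following function on $\{0,1\}^3$:
\[
\sum_{z\in\{0,1\}}(-\mu^{-j})^z\,\mu^{z(a_1+2a_2+4a_3)}=1-\mu^{a_1+2a_2+4a_3-j}.
\]
By (P-2), it vanishes at a Boolean triple exactly when $a_1+2a_2+4a_3=j$. The product over $j\in\{0,3,5,6,7\}$ therefore has support $\ONE$. So some represented function $g_0$ is nonzero modulo $p$ exactly on $\ONE$.

Let $g_1$ be the product of $g_0$ over all six permutations of its arguments. It has the same support modulo $p$, and it is represented with equal degrees. As it is symmetric, its three values on $\ONE$ are equal in $\ZZ_{(p)}$.
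\end{proof}

\subsection{Lifting the gadget to the modulus \texorpdfstring{$p^{2^k}$}{p\^{}(2\^{}k)}}
Now fix $p$, so that $G_1$ is a fixed expression. Let $k\geq0$ be given in unary, and put $P=p^{2^k}$. We use the natural map $\ZZ_{(p)}\to\ZZ/P\ZZ$ without comment.

Call a residue modulo $P$ \emph{known} if we have computed a circuit for an integer representing it. Ring operations on known residues, and powers with exponents in binary, add polynomially many gates to a shared circuit. The same holds for inverting a known unit $c$, by Newton iteration. Start with $v_0=c^{-1}\bmod p$ and put $v_{j+1}=v_j(2-cv_j)$. Then $1-cv_{j+1}=(1-cv_j)^2$, so $cv_k\equiv1\pmod P$.

A \emph{Boolean expression} is built from atoms $\ONE(\cdot,\cdot,\cdot)$, whose arguments are variables or $0$ or $1$, using products, sums over $\{0,1\}$ and $d$-th powers. The exponent is still $d=|D|$. We abbreviate $\ONE(a,a',0)$ as $\NEQ(a,a')$.

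\begin{lemma}\label{lem:simulate}
Given $k$ and a closed Boolean expression $B$, one can compute in polynomial time a closed $\Gamma$-expression $G$ and a known unit $c$ such that $G\equiv cB\pmod P$.
\end{lemma}
\begin{proof}
We treat the subexpressions $B(a_1,\ldots,a_m)$ bottom-up, where $a_1,\ldots,a_m$ are the free variables. For each, we compute a $\Gamma$-expression $G$, its degrees in binary, and a known unit $c$, such that $G$ represents a function $g$ with $g\equiv cB\pmod P$ on all of $X^m$.

By Lemma~\ref{lem:one}, we have $g_1^{2^k}\equiv c_1^{2^k}\cdot\ONE\pmod P$. This function is represented by $G_1^{2^k}$, which has an expression of size polynomial in $k$. Together with (R-1) and (R-2), this handles all atoms. In particular, for $\NEQ$ we obtain an expression $G_{\neq}(x,x')$ with a known unit $c_{\neq}$ and with the same degree $\delta_0$ in both arguments. Products and $d$-th powers are handled by (R-1).

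For a sum $\sum_{a\in\{0,1\}}B(a,\cdot)$, rule (R-3) would give different weights to $a=0$ and $a=1$. We equalise them by adding a partner variable that takes the opposite value. Let $x$ be the tuple of variables of $G$ that corresponds to $a$, and let $\delta$ be its degree. If $a$ is not free in $B$, take a new tuple $x$ and $\delta=0$. Consider
\[
\sum_{x,x'\in D^r}G(x,\cdot)\;G_{\neq}(x,x')\;s(x')^\delta.
\]
In the summand, both $x$ and $x'$ have degree $\delta'=\delta+\delta_0$. By (R-3), the sum represents a function that is congruent modulo $P$ to
\[
c\,c_{\neq}\,w_{\delta'}(0)\,w_{\delta'}(1)\,\big(B(0,\cdot)+B(1,\cdot)\big).
\]
The leading factor is known. It is a unit, because $w_{\delta'}\equiv w_0\not\equiv0\pmod p$.

Degrees are only added or multiplied by $d$, so they have polynomially many bits. Each step uses the expressions for its immediate subexpressions once, and adds polynomially many symbols and gates. For closed $B$ we have $m=0$ and $G=g$.
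\end{proof}

\subsection{Encoding truth tables}
Let $\Psi(y_0,\ldots,y_{k-1})$ be a prenex QBF with $k\geq0$ free variables. Identify an assignment with the number $y=\sum_jy_j2^j$, and put
\[
\tab_p(\Psi)=\sum_{y=0}^{2^k-1}\Psi(y)\,p^y.
\]
This integer is less than $P$, and its digits in base $p$ are the truth table of $\Psi$. The next lemma arithmetises quantifiers, as in~\cite{Shamir}, using only one copy of the subformula and one $d$-th power for each.

\begin{lemma}\label{lem:table}
Given $\Psi$, one can compute in polynomial time a closed Boolean expression $B$ and a known unit $\kappa$ such that $B\equiv\kappa\cdot\tab_p(\Psi)\pmod P$.
\end{lemma}
\begin{proof}
\textit{Predicates.} Negation is given by $\NEQ$, and the indicator of $z=x\land y$ is
\[
\sum_{x',y',a,b,c}\NEQ(x,x')\,\NEQ(y,y')\,\ONE(z,a,x')\,\ONE(z,b,y')\,\ONE(a,b,c).
\]
Indeed, the atoms force $a=x-z$, $b=y-z$ and $c=1-a-b$, and these three values are all Boolean exactly when $z=x\land y$. By summing over the values of the gates, we obtain a polynomial-size Boolean expression for the indicator $[\psi]$ of any propositional formula $\psi$.

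\textit{Weights.} Let $m$ be a fixed positive integer and $b$ a Boolean variable. The function $m^b$ counts the tuples $z\in\{0,1\}^m$ that contain exactly one $1$ and satisfy $b\lor z_1$. So $m^b$, and likewise $m^{1-b}$, has a fixed expression. Hence $p^{b2^j}$ has an expression of size polynomial in $j$, and
\[
(P-1)^b=(p-1)^b\prod_{j=0}^{k-1}\ \sum_{z\in\{0,1\}}[z\leq b]\,p^{z2^j}
\]
has one of size polynomial in $k$. For $\gamma\in\{1,2^d-1\}$, put $\omega_\gamma(b)=\gamma^{1-b}(P-1)^b$. Then $\omega_\gamma(0)=\gamma$ and $\omega_\gamma(1)\equiv-1\pmod P$.

\textit{Quantifiers.} Start with the indicator of the matrix of $\Psi$, and remove the quantifiers from the inside out. Suppose the current expression satisfies $T(z)\equiv\kappa\tau_z\pmod P$. Here $\kappa$ is a known unit, $z$ is the next variable to be removed, and $\tau_z\in\{0,1\}$ is the truth value of the current subformula; the other free variables are suppressed. Then
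\[
\sum_{b_0,b_1}\omega_\gamma(b_0)\,\omega_\gamma(b_1)\Big(\sum_z[b_z=1]\,T(z)\Big)^d\equiv\kappa^d\big((\tau_0+\tau_1)^d-\gamma(\tau_0+\tau_1)\big)\pmod P.
\]
For $\gamma=1$, the right side is $\kappa^d(2^d-2)(\tau_0\land\tau_1)$. For $\gamma=2^d-1$, it is $\kappa^d(2-2^d)(\tau_0\lor\tau_1)$. This handles both quantifiers, and the new scalar is a known unit by (P-1). The left side contains $T$ only once, so the size stays polynomial.

We end with an expression $T(y)\equiv\kappa\Psi(y)$, and take $B=\sum_yT(y)\prod_{j<k}p^{y_j2^j}$.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $\Gamma$ be a language that is not balanced. There is a constant $\nu$ such that the following holds for every sufficiently large fixed prime $p$. Given a QBF $\Psi$ with $k$ free variables, one can compute in polynomial time plain $\Gamma$-sentences $\Phi_1,\ldots,\Phi_\nu$ and arithmetic circuits $C_1,\ldots,C_\nu$ such that
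\[
\tab_p(\Psi)=\Big(\sum_{j=1}^{\nu}\val(C_j)\cdot\#\Phi_j\Big)\bmod p^{2^k}.
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:table}, \ref{lem:simulate} and~\ref{lem:sentences}, applied in this order, give $\sum_j\beta_j\cdot\#\Phi_j\equiv c\kappa\cdot\tab_p(\Psi)\pmod P$ with known units $c$ and $\kappa$. The $\beta_j$ are fixed elements of $\ZZ_{(p)}$, so the residues $\beta_j(c\kappa)^{-1}$ are known. Let $C_j$ be their circuits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, items 2 and 3]
For item 2, take $k=0$ in Theorem~\ref{thm:universal}. The truth value of a closed QBF is then computable in polynomial time from the $\nu$ residues $\#\Phi_j\bmod p$. Membership in polynomial space follows from~\eqref{eq:tree}.

For item 3, suppose that the counts of all plain $\Gamma$-sentences have polynomial-size circuits. Let $L\in\PSPACE$, and fix a sufficiently large prime $p$. For each $k$ there is a QBF $\Psi_k$ of size polynomial in $k$ that defines $L\cap\{0,1\}^k$. By Theorem~\ref{thm:universal}, some polynomial-size circuit computes an integer $z_k\equiv\tab_p(\Psi_k)\pmod P$. Replacing $z_k$ by $z_k+Pz_k^2$, we may assume $z_k\geq0$. For $y\in\{0,1\}^k$, we then have $y\in L$ if and only if $\lfloor z_k/p^y\rfloor\bmod p=1$.

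Given the circuit for $z_k$ as advice, this test is in $\CH$. Indeed, computing a specified bit of an integer given by a circuit is in $\CH$~\cite{ABKM}, and this applies to $z_k$ and $p^y$. Integer division is in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$~\cite{HAB}. A uniform constant-depth threshold circuit of exponential size, whose input bits are computable in $\CH$, can itself be evaluated in $\CH$, one layer at a time. Thus $L\in\CHpoly$.
\end{proof}

\section{Consequences for \#QBF Proof Systems}
A \emph{counting proof system} for $\Gamma$ is a polynomial-time verifier that reads a $\Gamma$-sentence $\Phi$, an arithmetic circuit $C$ and a string $\pi$. It may accept only if $\val(C)=\#\Phi$, and for every $\Phi$ it must accept some pair $(C,\pi)$. We call it \emph{polynomially bounded} if every $\Phi$ has an accepted pair of size polynomial in $|\Phi|$.

A decimal numeral converts to a circuit with linearly many gates. So for Boolean languages, written in CNF, the definition covers the systems of~\cite{CCKS}. It also covers every sound, polynomial-time checkable extension of \qmice{} whose claims contain circuits. We further allow the verifier an oracle. This models a system whose side conditions, such as the tautology proofs and QBF refutations inside \qmice{}, come for free.

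\begin{theorem}\label{thm:proofs}
Let $\Gamma$ be a finite constraint language over a finite domain with at least two elements.
\begin{enumerate}
\item If $\Gamma$ is balanced, then it has a polynomially bounded counting proof system, without an oracle, in which proofs can be found in polynomial time.
\item If $\Gamma$ is not balanced and has a polynomially bounded counting proof system with an oracle $O$, then $\PSPACE\subseteq\NP^O$ and $\PSPACE\subseteq\CHpoly$.
\end{enumerate}
In particular, if $\NP\neq\PSPACE$, then $\Gamma$ has a polynomially bounded counting proof system without an oracle if and only if it is balanced.
\end{theorem}
\begin{proof}
For item 1, the verifier runs the algorithm of Theorem~\ref{thm:main} and accepts if $C$ is its output. For item 2, apply Theorem~\ref{thm:universal} to a closed QBF. Guess and verify an accepted pair for each $\Phi_j$, and evaluate all circuits modulo $p$. This yields the truth value of the QBF, so $\PSPACE\subseteq\NP^O$. Accepted pairs also provide polynomial-size circuits for all counts, whatever the oracle is. The second inclusion therefore follows from item 3 of Theorem~\ref{thm:main}.
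\end{proof}

Thus, unless $\PSPACE\subseteq\CHpoly$, every such extension of \qmice{} needs superpolynomial proofs on monotone 2-CNFs, even with free access to \#SAT and QBF oracles. The final claim alone is too large.

\section{Discussion and Future Work}
For fixed finite constraint languages, the condition that governs unquantified counting also governs the counting of winning strategies. On balanced languages, the circuit representation proposed in~\cite{CCKS} removes the problem of doubly exponential answers. On all other languages it does not, unless $\PSPACE\subseteq\CHpoly$. That inclusion would collapse the non-uniform counting hierarchy.

Our lower bounds for proof systems are conditional, and they do not give the unconditional genuine lower bound for \qmice{} asked for in~\cite{CCKS}. We also do not determine the complexity of testing $\#\Phi=\val(C)$ for a given circuit $C$. The algorithm of Section~\ref{sec:upper} uses a finite table that depends on $\Gamma$, and we have not studied how to compute this table from $\Gamma$.

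Some primes must be excluded in Theorem~\ref{thm:main}. If every element of $D$ is replaced by $p$ indistinguishable copies, an unbalanced language stays unbalanced, but every sentence with an existential variable has a count divisible by $p$. One open problem is to classify the remaining primes. Another is to classify prefixes with a bounded number of alternations, since our reduction uses an unbounded number of them.

\end{document}
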